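# Average Sensitivity of Approximate Agglomerative Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Agglomerative clustering can return a very different hierarchy after one data point is deleted. We ask whether this can be cured without giving up the linkage rule, by allowing merges that are suboptimal by a factor $c$. Consider datasets of at most $N$ points with polynomial aspect ratio. For single linkage and every fixed non-integer $c>1$, we show that the optimal average sensitivity is $N^{1/\lfloor c\rfloor}$ up to polylogarithmic factors. The lower bound already holds on the real line. Complete linkage requires average sensitivity $\Omega(N)$ when $c\le 5/4$, but a larger constant $c$ makes it polylogarithmic in every metric space. A constant $c$ also suffices for average linkage in fixed dimension.

## 1 Introduction

Most dendrograms are computed by repeatedly merging the two closest clusters, where a linkage rule defines "closest". The rule gives the dendrogram its meaning: single linkage finds connected groups, and complete linkage finds groups of small diameter. Hara et al. (2024) defined the *average sensitivity* of a hierarchical clustering algorithm as the expected change in its tree when a random point is deleted. In their experiments, complete, average and Ward's linkage were unstable, and single linkage was the stable exception. They obtained stability from a new divisive algorithm, whose output need not follow any linkage rule.

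We ask whether the rule can be kept. Fast implementations already accept merges that are within a factor $c$ of the best one. How much stability does this slack buy?

Table 1 gives our answers. In the worst case, slack reverses the experimental ranking. A constant $c$ makes complete linkage polylogarithmically stable, whereas no constant does so for single linkage.

Table 1: Average sensitivity of $c$-approximate linkage for aspect ratio $N^{O(1)}$.

| Rule | Slack | Data | Bound | Theorem |
|---|---|---|---|---|
| single | fixed $c>k$, $k\in\mathbb N$ | any metric | $O(N^{1/k}\log^4N)$ | 5.1 |
| single | $c<k+1$ | the line | $\Omega(N^{1/k})$ | 5.2 |
| complete | $c=45$ | any metric | $O(\log^6N)$ | 6.2 |
| complete | $c\le5/4$ | tree metrics | $\Omega(N)$ | 6.3 |
| average | an absolute constant | $\mathbb R^d$ | $O_d(\log^{d+3}N)$ | 6.4 |

The points $1,2,\dots,N$ illustrate the exponent. With slack $c<k+1$, single linkage cannot bridge $k$ consecutive missing points at scale one. Such a gap appears after about $N^{1-1/k}$ random deletions, and it can force a constant fraction of the points to move. Our algorithm shows that no metric is substantially worse than this example.

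For complete linkage, the natural approach is to build each level from the one below. However, a change could then be amplified at every level. We instead compute the levels independently and compose them through doubly stochastic maps, so that changes only add up. This requires a stable partition in which every part contains a whole ball around its center. Constructing one in an arbitrary metric is the main technical step.

Our algorithms run in polynomial time (for fixed $d$ in the case of average linkage). They meet their approximation guarantees for every outcome of their random bits, and their sensitivity bounds hold under shared randomness. This work is theoretical, and the proofs are in the appendices.

## 2 Related Work

**Agglomerative Clustering** Approximate merges have been used to save time (Abboud et al., 2019; Dhulipala et al., 2022) and to maintain dendrograms dynamically (Yu et al., 2025). A dynamic algorithm may consult its previous output, whereas ours see only the current dataset. Nets at geometrically growing scales give constant-factor hierarchies for $k$-center (Charikar et al., 1997; Dasgupta and Long, 2005), and Section 6 follows that outline.

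**Stability of Linkage Rules** Single linkage is stable under Gromov–Hausdorff perturbations, while complete and average linkage are not (Carlsson and Mémoli, 2010). Editing one distance can nevertheless change much of an exact dendrogram (Tseng et al., 2022; Mazumder et al., 2026). The closest result to ours is due to Li et al. (2025). They show that exact single linkage has average sensitivity $\Omega(N)$, measured on flat partitions, and they give a stable algorithm for hierarchical $k$-median. We know of no earlier upper or lower bound on the average sensitivity of approximate linkage.

**Average Sensitivity** Varma and Yoshida (2021) developed the notion for graph algorithms. Their lower bound for minimum cut deletes enough random edges to destroy one of many small sets, and Theorem 5.2 adapts that idea. We also use random ball carving (Călinescu et al., 2005), min-wise hashing (Broder, 1997), backward analysis (Seidel, 1993), the Margulis–Russo formula, and the stability of random greedy independent sets (Censor-Hillel et al., 2016; Behnezhad et al., 2019).

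## 3 Preliminaries

### 3.1 Datasets and Trees

Fix $N,\Delta\ge2$, both known to the algorithm. A *dataset* is a set $X\subseteq[N]$ of identifiers with a metric $\rho$ whose nonzero values lie in $[1,\Delta]$. We write $n=|X|$ and $X-x=X\setminus\{x\}$, and we assume $n\ge2$ when deleting a point. Let $B(y,r)=\{v\in X:\rho(y,v)\le r\}$.

A *tree* is a rooted binary tree whose leaves are the points of $X$. As in Hara et al. (2024), children are ordered and a subtree may be empty. Each node has an *address* $u\in\{0,1\}^*$, and its *cluster* $T_u$ is the set of points below it. We put $T_u=\emptyset$ if there is no such node.

### 3.2 Average Sensitivity

Let $T$ and $T'$ be trees on $X$ and $X-x$. With its recursion unrolled, the distance of Hara et al. is
$$d_x(T,T')=\bigl|\{u: T_{u0}\setminus\{x\}\ne T'_{u0}\ \text{ or }\ T_{u1}\setminus\{x\}\ne T'_{u1}\}\bigr|.$$
The *average sensitivity* of an algorithm $\mathcal A$ on $X$ is $\frac1n\sum_{x\in X}\mathrm{EM}_x(\mathcal A(X),\mathcal A(X-x))$, where $\mathrm{EM}_x$ is the minimum of $\mathbf E\,d_x$ over all couplings. *Under shared randomness*, the coupling must give both runs the same random bits. This can only increase the value.

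Our random choices are indexed by identifiers, and a prime marks the run on $X-x$ with the same choices. For a procedure that computes a labeling $f$ of the points, let
$$\operatorname{sens}(f)=\frac1n\sum_{x\in X}\mathbf E\,|\{v\in X-x:f(v)\ne f'(v)\}|.$$
A *fiber* of $f$ is the set of points with a given label.

### 3.3 Random Orders

The *random greedy independent set* of a graph scans the vertices in uniformly random order and selects each vertex that has no selected neighbor. The *eliminator* of $v$ is the first selected vertex among $v$ and its neighbors.

**Lemma 3.1** (Behnezhad et al. (2019), Theorem 3). *When any fixed vertex is added to or deleted from a graph on at most $M$ vertices, the expected number of vertices whose eliminator changes is $O(\log M)$.*

For a labeling $f$, the *leader* $\hat f(v)$ is the first point of the fiber of $v$ in a fresh uniformly random order.

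**Lemma 3.2.** *We have $\operatorname{sens}(\hat f)\le3\operatorname{sens}(f)+1$, and $\mathbf E|\hat f^{-1}(u)|=1$ for every $u\in X$.*

## 4 Approximate Agglomerative Clustering

### 4.1 Slack

The single, complete and average linkage $\ell(A_1,A_2)$ are the minimum, maximum and mean of $\rho$ over $A_1\times A_2$, respectively.

**Definition 4.1.** A tree is *$c$-approximate* for $\ell$ if there are partitions $(P_t)_{t\ge0}$ of $X$ into clusters of the tree, coarsening as $t$ grows, such that:

1. distinct parts of $P_t$ have linkage greater than $t$;
2. $P_t$ can be produced from singletons by merges of linkage at most $ct$.

The tree is *stepwise $c$-approximate* if its merges can be ordered so that each has linkage at most $c$ times the current minimum.

A stepwise $c$-approximate tree is $c$-approximate: take $P_t$ to be the first partition in the run that satisfies condition 1. All our lower bounds hold for the weaker notion. Our algorithms for complete and average linkage achieve the stronger one.

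### 4.2 Moved Points

Let $\mu_x(T,T')$ be the number of points of $X-x$ whose addresses differ in $T$ and $T'$. The *shape* of a triple of points records which pair, if any, lies in a cluster that omits the third. Let $\tau_x(T,T')$ be $n^{-2}$ times the number of triples in $X-x$ whose shapes differ.

**Lemma 4.2.** *We have $\tau_x\le\mu_x\le4d_x$. If both trees have depth at most $D$, then $d_x\le2D\mu_x$.*

We prove lower bounds through $\tau_x$ and upper bounds through $\mu_x$. All our theorems therefore also hold for $\tau_x$, which ignores the order of children and nodes with one child.

Our algorithms compute labelings $\nu_1,\dots,\nu_L:X\to X$ whose fibers become successively coarser. Write identifiers with $\lceil\log_2N\rceil$ bits. We define $\mathrm{TREE}(\nu_1,\dots,\nu_L)$ by giving $v$ the concatenated address $\nu_L(v)\cdots\nu_1(v)\,v$. This tree has depth $O(L\log N)$, and every fiber is one of its clusters. It contains chains of one-child nodes, which play the role of the vertical lines in a dendrogram.

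## 5 Single Linkage

### 5.1 Algorithm Description

Let $c=k(1+\epsilon)$, where $k\ge1$ is an integer and $0<\epsilon\le1$. Our algorithm lets most points use the full slack and denies it to a few random ones.

**Algorithm 1: Stable single linkage**

1. Draw $p$ uniformly from $[0,p_0]$, where $p_0=N^{-1/k}/2$.
2. Independently declare each point *weak* with probability $p$, and *strong* otherwise.
3. Let $r_i=(1+\epsilon)^i$, and let $L$ be the least index with $r_L\ge\Delta$.
4. For $1\le i\le L$, join $u$ and $v$ in the graph $H_i$ if $\rho(u,v)\le r_i$, or if both are strong and $\rho(u,v)\le kr_i$.
5. Let $\nu_i(v)$ be the first point of the component of $v$ in $H_i$, in an independent random order.
6. Return $\mathrm{TREE}(\nu_1,\dots,\nu_L)$.

The components are those of exact single linkage on a dissimilarity within a factor $c$ of $\rho$, with tied merges made simultaneously.

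The analysis deletes a point in two steps: it first weakens the point and then removes it. Weakening only shrinks components, so averaging over $p$ bounds its cost by $(\ln N)/p_0$. Removing a weak point is expensive only when $k-1$ nearby points are also weak, which costs about $Np_0^{k-1}$. The choice of $p_0$ balances these terms.

### 5.2 Theoretical Properties

**Theorem 5.1.** *In every metric, Algorithm 1 outputs a $k(1+\epsilon)$-approximate single-linkage tree. Its average sensitivity under shared randomness is $O(N^{1/k}\epsilon^{-2}\log^2N\log^2\Delta)$.*

**Theorem 5.2.** *Let $k\ge1$ be an integer, $1\le c<k+1$, and $\Delta\ge N\ge40^k$. Every randomized algorithm that outputs $c$-approximate single-linkage trees has average sensitivity $\Omega(N^{1/k})$ on some subset of $\{1,\dots,N\}\subset\mathbb R$.*

The hidden constants are absolute. For $N\le\Delta\le N^{O(1)}$ and fixed non-integer $c$, the optimal average sensitivity is thus $\tilde\Theta(N^{1/\lfloor c\rfloor})$. In the same range of $\Delta$, slack of order $\log N/\log\log N$ is necessary and sufficient for polylogarithmic average sensitivity.

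## 6 Complete and Average Linkage

### 6.1 Algorithm Description

We first treat one scale $r$. We want well-separated centers, each of which owns its entire ball of radius $r$. Applying Lemma 3.1 directly does not suffice. A center selected late could take many points from an earlier center, and the lemma does not count those moves.

We therefore give each candidate center one ticket for every point it might take, and we run the greedy process on tickets. The first two steps below thin out the candidates so that tickets are few and rarely change.

**Algorithm 2: Centers at scale $r$**

1. Let $f(v)$ be the first point of $B(v,r)$ in a random order.
2. Let $s=\hat f$, and call $S=s(X)$ the set of *sites*.
3. Form the *tickets* $\Pi=\{(v,s(v)):v\in X\}\cup\{(v,y):y\in S,\ v\in B(y,r)\}$.
4. Join two distinct tickets if their sites are within distance $2r$. Compute a random greedy independent set in a fresh order, and let $Z$ be the set of its sites.
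5. If $Z\cap B(v,r)$ is nonempty, let $h(v)$ be its unique point. Otherwise, let $h(v)$ be the site of the eliminator of $(v,s(v))$. Return $h$.

Next, suppose that a procedure returns at each scale $r$ a labeling $h$ with $\rho(v,h(v))\le Kr$ for all $v$. We combine the scales as follows, using a parameter $\gamma>0$.

**Algorithm 3: Composing independent scales**

1. Let $r_i=(2K+1)^i/\gamma$, and let $L$ be the least index with $\gamma r_L\ge\Delta$.
2. For $1\le i\le L$, independently compute a labeling $h_i$ of all of $X$ at scale $r_i$.
3. Let $g_0$ be the identity and $g_i=\hat h_i\circ g_{i-1}$.
4. Return $\mathrm{TREE}(g_1,\dots,g_L)$.

Passing through the leader $\hat h_i$ keeps a uniformly random point uniformly distributed. This prevents changes from being amplified across levels.

### 6.2 Theoretical Properties

**Lemma 6.1.** *In Algorithm 2, the points of $Z$ are more than $2r$ apart, $h$ equals $z$ on $B(z,r)$ for every $z\in Z$, and $\rho(v,h(v))\le4r$ for all $v$. Moreover, $\operatorname{sens}(h)=O(\log^3N)$.*

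**Theorem 6.2.** *In every metric, Algorithm 3 with Algorithm 2, $K=4$ and $\gamma=2$ outputs a stepwise $45$-approximate complete-linkage tree. Its average sensitivity under shared randomness is $O(\log^4N\log^2\Delta)$.*

The slack cannot be brought close to one.

**Theorem 6.3.** *Let $1\le c\le5/4$, $N\ge7$ and $\Delta\ge460$. Every randomized algorithm that outputs $c$-approximate complete-linkage trees has average sensitivity $\Omega(N)$ on some dataset.*

For average linkage, the masses of the clusters must be separated as well as their centers. In fixed dimension, a different one-scale procedure achieves this.

**Theorem 6.4.** *There is an absolute constant $c_0$ such that, for every $d$, some algorithm outputs stepwise $c_0$-approximate average-linkage trees for datasets in $\mathbb R^d$ with average sensitivity $O_d(\log^{d+1}N\log^2\Delta)$ under shared randomness.*

## 7 Conclusions

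Constant slack removes the polynomial instability of complete linkage. For single linkage, it only lowers the exponent to $1/\lfloor c\rfloor$.

Several cases remain open. For single linkage, our bounds do not match at integers $c\ge2$, and we do not know whether Theorem 5.1 can be made stepwise. For complete linkage, the least slack that allows polylogarithmic sensitivity lies between $5/4$ and $45$. We have not treated Ward's method or average linkage in general metrics.

## A Proofs of Sections 3 and 4

*Proof of Lemma 3.2.* Fix $x$, and condition on $f$ and $f'$. Suppose they differ at $m$ points of $X-x$. Consider a label whose fibers $F$ and $F'$ intersect. Their first points differ with probability $|F\triangle F'|/|F\cup F'|$. Hence at most $|F\triangle F'|$ points of $F\cap F'$ change leader in expectation. These quantities sum to at most $2m+1$ over all labels. Adding the $m$ relabeled points proves the first claim.

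A point $u$ in a fiber $F$ leads all $|F|$ points with probability $1/|F|$ and none otherwise, which proves the second claim. $\square$

*Proof of Lemma 4.2.* The shape of a triple is determined by its three addresses, and a point lies in fewer than $n^2$ triples. Thus $\tau_x\le\mu_x$.

Suppose $v$ moves, and let $a$ be the longer of its two addresses (either one if they have equal length). Then $a$ is not a prefix of the other address, so $v$ lies in exactly one of $T_a$ and $T'_a$. Hence $d_x$ counts the parent of $a$, to which we charge $v$. An address has at most two leaf children in each tree, so $\mu_x\le4d_x$.

Conversely, every address counted by $d_x$ is a proper prefix of one of the two addresses of a moved point. Thus $d_x\le2D\mu_x$. $\square$

Both lower bounds use the following statistic. Fix disjoint sets $U_1,U_2,U_3$, each of size $m\ge N/14$. Let $\Phi(T)$ be the fraction of $(u_1,u_2,u_3)\in U_1\times U_2\times U_3$ for which some cluster contains $u_2$ and $u_3$ but not $u_1$.

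If some cluster contains $U_2\cup U_3$ and misses $U_1$, then $\Phi=1$. If some cluster contains $U_1\cup U_2$ and misses $U_3$, then $\Phi=0$, because clusters are nested or disjoint.

For a dataset $Y$ containing the three sets, put $\phi(Y)=\mathbf E\,\Phi(\mathcal A(Y))$. For $x\in Y$ outside them, we have $|\Phi(T)-\Phi(T')|\le N^2\tau_x/m^3$. Lemma 4.2 then gives
$$|\phi(Y)-\phi(Y-x)|\le O(1/N)\cdot\mathrm{EM}_x(\mathcal A(Y),\mathcal A(Y-x)).\tag{1}$$

## B Proof of Theorem 5.1

### B.1 Approximation Guarantee

Let $P_t$ consist of singletons for $t<1$, of the components of $H_i$ for $r_{i-1}\le t<r_i$, and of $X$ alone for $t\ge r_L$. These partitions are nested, and only the middle case needs checking. Distinct components of $H_i$ are more than $r_i>t$ apart. Merging along a spanning tree builds each component with linkage values at most $kr_i=cr_{i-1}\le ct$.

### B.2 Average Sensitivity

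Fix a level and drop its index. We show that
$$\operatorname{sens}(\nu)\le2N^{1/k}\ln N+4N^{1/k}+3.\tag{2}$$
The theorem follows by summing over the $L=O(\epsilon^{-1}\log\Delta)$ levels and applying Lemma 4.2 with $D=O(L\log N)$.

Let $H^x$ be the graph obtained by declaring $x$ weak. For $v\ne x$, let $C(v)\supseteq C^x(v)\supseteq C^{-x}(v)$ be the components of $v$ in $H$, $H^x$ and $H-x$. The run on $X-x$ uses the graph $H-x$. Given $H$, the label of $v$ therefore changes with probability
$$1-\frac{|C^{-x}(v)|}{|C(v)|}\le\ln\frac{|C(v)|}{|C^x(v)|}+\Bigl(1-\frac{|C^{-x}(v)|}{|C^x(v)|}\Bigr).\tag{3}$$

**Lemma B.1.** *For every $v$, we have $\sum_{x\ne v}\mathbf E\ln(|C(v)|/|C^x(v)|)\le(\ln n)/p_0$.*

*Proof.* Let $F(p)=\mathbf E[\ln|C(v)|\mid p]$. Differentiating the product measure gives
$$-\frac{dF}{dp}=\sum_{x\in X}\Bigl(\mathbf E[\ln|C(v)|\mid p,\ x\text{ strong}]-\mathbf E[\ln|C(v)|\mid p,\ x\text{ weak}]\Bigr).$$
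Making a point strong only enlarges $C(v)$. Hence every term is nonnegative, and the term for $x\ne v$ is at least $\mathbf E[\ln(|C(v)|/|C^x(v)|)\mid p]$. Average over $p\in[0,p_0]$ and use $0\le F\le\ln n$. $\square$

**Lemma B.2.** *Let $\Lambda_x=\sum_{v\ne x}(1-|C^{-x}(v)|/|C^x(v)|)$. For every fixed $p\le1/2$, we have $\sum_x\mathbf E\Lambda_x\le3n+4kn^2p^{k-1}$.*

*Proof.* Let $G$ join the pairs at distance at most $r$, and fix a spanning forest of $G$ independently of the random choices. Removing $x$ from its tree leaves $\deg(x)$ *branches*, where $\sum_x\deg(x)\le2n$. Each branch is connected in $H-x$. Call a branch *live* if it contains a strong point, and *dead* otherwise.

Let $Q$ be the component of $x$ in $H^x$, and call the components of $Q-x$ *pieces*. Only points of $Q$ contribute to $\Lambda_x$. All edges at a weak point belong to $G$, so every piece contains a branch. Call $x$ *bad* if two live branches lie in different pieces.

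Suppose that $x$ is not bad, and let $W_x$ be the total size of its dead branches. An edge leaving a dead branch belongs to $G$, so it leads to $x$ or to another branch. A piece without a live branch is therefore a union of dead branches. Such pieces contribute at most $W_x$ to $\Lambda_x$. There is at most one other piece $Q_1$, and it contributes
$$|Q_1|\Bigl(1-\frac{|Q_1|}{|Q|}\Bigr)\le|Q|-|Q_1|\le1+W_x.$$
A branch of size $b$ contributes $bp^b\le1/2$ to $\mathbf EW_x$. The points that are not bad thus contribute at most $\sum_x(1+\deg(x))\le3n$ in expectation.

It remains to bound the probability that $x$ is bad. Number its branches. For a live branch $j$, let $a_j$ be the least number of forest edges from $x$ to a strong point in that branch. For every integer $b\ge0$,
$$\Pr[\text{branch }j\text{ is live and }a_j>b]\le p^b.$$
Indeed, the event is possible only if the branch extends more than $b$ edges from $x$. In that case it has at least $b$ points within $b$ edges of $x$, and all of them must be weak.

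If $a_j+a_l\le k$, the corresponding strong points are within distance $kr$, so branches $j$ and $l$ lie in one piece. Hence, if $x$ is bad and $j$ is its first live branch, some live branch $l>j$ has $a_j+a_l\ge k+1$. Then $a_j>b$ and $a_l>k-1-b$ for some $b\in\{0,\dots,k-1\}$.

The first $j-1$ branches are all dead with probability at most $p^{j-1}$, and distinct branches are independent. Therefore
$$\Pr[x\text{ is bad}]\le\sum_{j\ge1}p^{j-1}\deg(x)\,kp^{k-1}\le2k\deg(x)\,p^{k-1}.$$
Since $\Lambda_x\le n$, summing over $x$ completes the proof. $\square$

Sum (3) over $x$ and $v$, apply the two lemmas, and divide by $n$. Since $knp_0^{k-1}\le k2^{1-k}N^{1/k}\le N^{1/k}$, we obtain (2). $\square$

## C Proof of Theorem 5.2

Let $m=\lfloor N/5\rfloor$, and divide $X=\{1,\dots,5m\}$ into consecutive blocks $U_1,I,U_2,J,U_3$ of size $m$. Suppose that $\mathcal A$ has average sensitivity at most $\beta$ on every subset of $X$.

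Obtain $Y_q$ from $X$ by deleting each point of $I$ independently with probability $q$, and let $\psi_I(q)=\mathbf E\,\phi(Y_q)$. Define $\psi_J$ in the same way by deleting from $J$. Differentiation gives
$$\frac{d\psi_I}{dq}=\frac1{1-q}\,\mathbf E\sum_{x\in Y_q\cap I}\bigl(\phi(Y_q-x)-\phi(Y_q)\bigr).$$
By (1), this is $O(\beta)$ in absolute value for $q\le1/2$, and the same holds for $\psi_J$. Since $\psi_I(0)=\psi_J(0)$, we get $\psi_I(q)-\psi_J(q)\le O(\beta q)$.

Now take $q=20N^{-1/k}\le1/2$. The block $I$ contains $w=\lfloor m/k\rfloor\ge N/(10k)$ disjoint runs of $k$ consecutive points. As $wq^k\ge20^k/(10k)\ge2$, some run is entirely deleted with probability at least $1-e^{-2}$.

In that event, consider $P_1$. By condition 1, the consecutive integers $U_2\cup J\cup U_3$ lie in one part. By condition 2, that part cannot cross a gap of length at least $k+1>c$, so it misses $U_1$. Thus $\Phi=1$, and $\psi_I(q)\ge1-e^{-2}$.

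Symmetrically, a deleted run in $J$ forces $\Phi=0$, so $\psi_J(q)\le e^{-2}$. Hence $\beta=\Omega(1/q)=\Omega(N^{1/k})$. $\square$

## D Proofs of Section 6

### D.1 Proof of Lemma 6.1

The first two claims follow from steps 4 and 5 of Algorithm 2. Both $v$ and $s(v)$ are within $r$ of $f(v)$, and the site of the eliminator of $(v,s(v))$ is within $2r$ of $s(v)$. Hence $\rho(v,h(v))\le4r$.

For the sensitivity bound, write $B(y)=B(y,r)$, always taken in $X$. Let $S'_x$ and $\Pi'_x$ be the sites and tickets of the run on $X-x$.

**Lemma D.1.** *Let $\Gamma=\sum_{y\in S}|B(y)|+\sum_{x\in X}\sum_{y\in S\triangle S'_x}|B(y)|$. Then $\mathbf E\,\Gamma=O(n\log^2n)$.*

*Proof.* Let $\pi$ and $\sigma$ be the orders used in steps 1 and 2, restricted to $X$. For $u\in X$ and $R\subseteq X-u$, define
$$F_u(R)=\{y\in B(u):B(y)\cap R=\emptyset\}.$$
Let $y_u(R)$ be its first point in $\sigma$, or $\bot$ if it is empty. Let $\kappa_u(R)$ be the number of $x\in R$ with $y_u(R-x)\ne y_u(R)$.

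Let $R_u$ be the set of predecessors of $u$ in $\pi$. Then $f^{-1}(u)=F_u(R_u)$, and the site of this fiber is $y_u(R_u)$. After deleting $x\ne u$, the fiber becomes $F_u(R_u-x)-x$. Its site can therefore change only if $x=u$, if $x=y_u(R_u)$, or if $x$ is counted by $\kappa_u(R_u)$. Moreover, any old or new site $y$ of this fiber satisfies $|B(y)\cap R_u|\le1$.

Let $\mathcal E$ be the event that, for all $y\in X$ and $j\in[n]$ with $|B(y)|>40n\ln n/j$, the ball $B(y)$ contains at least three of the first $j$ points of $\pi$. The expected number of such points exceeds $40\ln n$. By the Chernoff bound for sampling without replacement, each pair $(y,j)$ fails with probability at most $n^{-5}$. Thus $\mathcal E$ fails with probability at most $n^{-3}$. Since $\Gamma\le2n^3$, failure contributes at most $2$ to $\mathbf E\,\Gamma$.

On $\mathcal E$, every old or new site $y$ of the fiber labeled $u$ has $|B(y)|\le40n\ln n/(|R_u|+1)$. Each change involves at most two sites, so on $\mathcal E$,
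$$\Gamma\le40n\ln n\sum_{u\in X}\frac{5+2\kappa_u(R_u)}{|R_u|+1}.\tag{4}$$

We bound the unconditional expectation of the right side. Fix $u$, and let $R^j$ consist of the first $j$ points of $X-u$ in $\pi$. Put $q_0=0$ and $q_j=\Pr[y_u(R^j)\ne y_u(R^{j-1})]$. Given the set $R^j$ and the order $\sigma$, the last point of $R^j$ is uniform in it. Hence $\mathbf E\,\kappa_u(R^j)=jq_j$.

Next condition on $\pi$. The sets $F_j=F_u(R^j)$ decrease with $j$. While they are nonempty, their first point in $\sigma$ changes at step $j$ with probability $(|F_{j-1}|-|F_j|)/|F_{j-1}|$. These fractions sum to at most $\sum_{a=1}^n1/a$, so $\sum_jq_j\le1+\ln n$.

Finally, $|R_u|$ is uniform on $\{0,\dots,n-1\}$ and independent of $\sigma$ and of the order of $X-u$. Therefore
$$\mathbf E\,\frac{5+2\kappa_u(R_u)}{|R_u|+1}=\frac1n\sum_{j=0}^{n-1}\frac{5+2jq_j}{j+1}\le\frac{7(1+\ln n)}n.$$
Substituting into (4) proves the lemma. $\square$

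The label $f(v)$ changes only when $f(v)$ is deleted, so $\operatorname{sens}(f)\le1$. Lemma 3.2 gives $\operatorname{sens}(s)\le4$. From the definition of the tickets,
$$|\Pi\triangle\Pi'_x|\le1+2|\{v\ne x:s(v)\ne s'(v)\}|+|S\cap B(x)|+\sum_{y\in S\triangle S'_x}|B(y)|.$$
Since $\sum_x|S\cap B(x)|=\sum_{y\in S}|B(y)|$, we obtain
$$\sum_x\mathbf E|\Pi\triangle\Pi'_x|\le9n+\mathbf E\,\Gamma=O(n\log^2n).$$

Condition on $\pi$ and $\sigma$, and transform $\Pi$ into $\Pi'_x$ one ticket at a time. There are at most $N^2$ tickets, and their order is independent of $\pi$ and $\sigma$. By Lemma 3.1, the expected number of common tickets whose eliminator changes is $O(\log N)\,|\Pi\triangle\Pi'_x|$.

For any ticket $(v,y)$, we have $y\in Z$ exactly when its eliminator has site $y$. Thus $h(v)$ is determined by $s(v)$, the tickets $(v,\cdot)$, and their eliminators. Each changed ticket or eliminator affects only one $v$, so $\operatorname{sens}(h)=O(\log^3N)$. $\square$

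### D.2 Proof of Theorem 6.2

Call the fibers of $g_i$ the *parts of level $i$*. For $i\ge1$, they are the nonempty sets $A_z=\{v:h_i(g_{i-1}(v))=z\}$.

**Lemma D.2.** *Algorithm 3 has the following properties.*

*(a) For $i\ge1$, we have $\rho(v,g_{i-1}(v))\le r_i$, and parts of level $i$ have diameter at most $2(K+1)r_i$.*

*(b) Its average sensitivity under shared randomness is $O\bigl(L\log N\sum_{i=1}^L(\operatorname{sens}(h_i)+1)\bigr)$.*

*(c) Let $\ell$ be complete or average linkage. Suppose that distinct parts of every level $i\ge1$ have linkage greater than $\gamma r_i$. Then the tree is stepwise $c$-approximate for $c=2(K+1)(2K+1)/\gamma$.*

*Proof.* (a) The map $\hat h_j$ moves a point by at most $2Kr_j$, and $2K\sum_{j<i}r_j\le r_i$. Consequently, $A_z$ lies within $(K+1)r_i$ of $z$.

(b) We have $|g_i^{-1}(u)|=\sum_w|g_{i-1}^{-1}(w)|\,\mathbf 1[\hat h_i(w)=u]$. By independence of the levels, Lemma 3.2 and induction, $\mathbf E|g_i^{-1}(u)|=1$ for all $i$ and $u$.

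Suppose that $v$ moves when $x$ is deleted, and take the least $i$ with $g_i(v)\ne g'_i(v)$. Then $u=g_{i-1}(v)=g'_{i-1}(v)$ lies in $X-x$, and $\hat h_i(u)\ne\hat h'_i(u)$. For fixed $u$, the last event is independent of $g_{i-1}$. Hence
$$\mathbf E\mu_x\le\sum_i\sum_{u\ne x}\Pr[\hat h_i(u)\ne\hat h'_i(u)].$$
Average over $x$, and apply Lemmas 3.2 and 4.2.

(c) Level $L$ has one part, because $\gamma r_L\ge\Delta$. Perform the merges of the tree bottom-up, finishing each level before starting the next. While level $i$ is being built, all current clusters are unions of parts of level $i-1$.

For both rules, the linkage of two such unions is at least the least linkage between their constituent parts. It is therefore at least $\gamma r_{i-1}$. This includes $i=1$, as $\gamma r_0=1$. By (a), each merge has linkage at most $2(K+1)r_i=c\gamma r_{i-1}$. $\square$

Now use Algorithm 2 with $K=4$ and $\gamma=2$. Let $z$ be a center at scale $r_i$. By (a), $g_{i-1}(z)\in B(z,r_i)$, so Lemma 6.1 gives $z\in A_z$. Distinct parts thus contain points more than $2r_i$ apart. Part (c) gives $c=45$, and part (b) with $L=O(\log\Delta)$ gives the sensitivity bound. $\square$

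### D.3 Proof of Theorem 6.3

Let $m=\lfloor N/7\rfloor$. Take a path on three hubs with edges of length $100$. The hubs are not data points. Attach a set $U_j$ of $m$ data points to the $j$-th hub by edges of length $1/2$. To each end hub, also attach $m$ separate paths, called *arms*. Each arm carries two data points, at distances $75$ and $130$ from its hub. This tree metric has $7m$ data points and distances in $[1,460]$.

Delete the outer point of an arm at the first hub, and let $y$ be the remaining point of that arm. By condition 2, parts of $P_t$ have diameter at most $5t/4$. Three partitions are then forced in turn.

- Parts of $P_{55}$ have diameter at most $68.75$, so each lies in one $U_j$ or one arm. By condition 1, the parts are exactly $U_1$, $U_2$, $U_3$, the intact arms, and $\{y\}$.
- Parts of $P_{76}$ have diameter at most $95$. The only possible new union is $U_1\cup\{y\}$. It is forced, since the linkage is $75.5$.
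- Parts of $P_{101}$ have diameter at most $126.25$. Any union involving an intact arm has diameter at least $130.5$, and $y$ is at distance at least $175.5$ from $U_2\cup U_3$. The only possible new union is therefore $U_2\cup U_3$. It is forced, since the linkage is $101$.

Thus $\phi(X-x)=1$ for $m$ choices of $x$. Symmetrically, $\phi(X-x)=0$ for $m$ other choices. The value $\phi(X)$ differs from one of these values by at least $1/2$. By (1), a seventh of all deletions have $\mathrm{EM}_x=\Omega(N)$. $\square$

### D.4 Proof of Theorem 6.4

**One scale.** Tile $\mathbb R^d$ by a fixed grid of half-open cubes of diameter $r$, and identify each cube with its center. Let $q(v)$ be the cube containing $v$. Color the grid periodically with $\chi=O_d(1)$ colors so that distinct cubes within distance $20r$ have different colors.

Draw $\theta$ uniformly from $[0,1)$. An occupied cube $q$ has *mass* $m(q)=|B(q,4r)|$ and *class* $\lfloor\theta+\log_2m(q)\rfloor$. Scan the occupied cubes by decreasing class, then by color, then lexicographically. Select a cube if no previously selected cube is within $20r$.

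If a selected cube lies within $6r$ of $q(v)$, it is unique, and we let $h(v)$ be that cube. Otherwise, let $h(v)$ be the first selected cube within $20r$ of $q(v)$. In the second case $h(v)$ precedes $q(v)$, so
$$m(h(v))\ge m(q(v))/2.\tag{5}$$
In both cases $\rho(v,h(v))\le21r$. Run Algorithm 3 with this procedure, $K=21$ and $\gamma=1/9$.

**Average sensitivity.** The *state* of a cube is its class, or "empty". At most one deletion empties a given cube. For a cube of mass $m\ge2$, the probabilities of its other state changes sum over $x$ to at most $m\log_2\frac m{m-1}\le2$.

The selection of a cube depends only on earlier cubes within $20r$. The pairs (class, color) along a chain of such dependencies are distinct, so the chain has length at most $\chi(\log_2N+2)$. Hence $h(v)$ is determined by the states of a fixed set of $O_d(\log^dN)$ cubes. It follows that $\operatorname{sens}(h)=O_d(\log^dN)$, and Lemma D.2(b) gives the claimed bound.

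**Approximation guarantee.** Fix a level $i\ge1$, and write $r=r_i$ and $q_v=q(g_{i-1}(v))$. By Lemma D.2(a), $\rho(v,q_v)\le3r/2$. Hence $A_z\supseteq B(z,4r)$ for every selected cube $z$.

We claim that $\ell(\{y\},A_z)>r/3$ whenever $\rho(y,z)>10r$. This is clear if $A_z$ misses $B(y,r)$. Otherwise, take $v\in A_z\cap B(y,r)$. Then $\rho(q_v,y)\le5r/2$, so $\rho(q_v,z)>6r$ and $B(y,r)\subseteq B(q_v,4r)$. The balls $B(z,4r)$ and $B(y,r)$ are disjoint, so (5) gives
$$|A_z\setminus B(y,r)|\ge m(z)\ge m(q_v)/2\ge|A_z\cap B(y,r)|/2.$$
At least a third of $A_z$ is thus farther than $r$ from $y$, which proves the claim.

Distinct selected cubes $z$ and $w$ are more than $20r$ apart. Every $y$ therefore satisfies $\ell(\{y\},A_z)+\ell(\{y\},A_w)>r/3$. Average this over $y\in A_z$. The triangle inequality gives $\ell(A_z,A_z)\le2\ell(A_z,A_w)$, so $\ell(A_z,A_w)>r/9$. Lemma D.2(c) now applies with $c_0=44\cdot43\cdot9$. $\square$
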